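# How to make aggregate SHAP values sound on every data distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small mean absolute SHAP value is routinely read as evidence that a model can do without a feature. Bhattacharjee, Frohnapfel and von Luxburg (2025) showed that this reading is wrong in general, and that it becomes valid when the data distribution is replaced by the product of its marginals. Their error bound then refers to that product too, and it may say nothing about the real data.

We prove that a guarantee on the real data is compatible with the axioms of SHAP, for *every* distribution. There is always a linear, efficient and symmetric attribution that gives zero to unused features, equals SHAP when features are independent, and vanishes on the data only if the feature can be discarded on the data. A simple algorithm achieves a robust version: run a Gibbs sampler for $T$ sweeps, credit each change in the prediction to the resampled feature, and finish with SHAP. With $d$ features, a mean absolute attribution of $\epsilon$ then certifies a squared error of at most $(8d+4T)\epsilon+4e^{-T}$. The sampler does not have to mix.

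We also prove two limitations. No method with these axioms is sound for all distributions if it sees only a fixed number of samples. And while nested groups of features can be certified simultaneously, overlapping pairs in general cannot.

**Keywords:** Explainable machine learning, Shapley values, feature selection, dependent features, Gibbs sampling

## 1 Introduction

Scientists often use one set of SHAP values (Lundberg and Lee, 2017) for two purposes. Locally, the values split a prediction $f(x)$ among the features. Globally, their absolute values are averaged over the data distribution $\mu$, and features with a small average are set aside. Axioms justify the first use. The second needs *soundness*: a small average should imply that the predictions can be reproduced without the feature.

Bhattacharjee et al. (2025) isolated this property and showed that interventional SHAP lacks it. SHAP evaluates $f$ away from the data, and those values can cancel a real dependence. As a remedy they compute and average SHAP under the product $\mu^*$ of the marginals. An aggregate value of $\epsilon$ then gives a squared error of at most $d^2\epsilon$ *under $\mu^*$*. But predictions are made under $\mu$, where the error can still be as large as possible (Example 4).

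Observational SHAP has the opposite defect. It is sound under $\mu$, but it gives credit to features that the model never reads. This leaves the following question:

> *Is there, for every data distribution, an explanation method with the axioms of SHAP whose aggregate over the data certifies that a feature can be discarded on the data?*

### 1.1 Our Contributions

In Section 3 we show that the answer is yes. Theorem 5 gives an exactly sound rule, and Theorem 7 gives a computable one, Gibbs-SHAP, with a guarantee for mean absolute values. Neither theorem assumes anything about $\mu$. Its support may be disconnected or low-dimensional, and its Gibbs sampler may be reducible.

In Section 4 we turn the output of Algorithm 1 into a finite-sample certificate (Theorem 9). The algorithm needs an approximate sampler for one feature given the others. Theorem 11 shows that some such knowledge of $\mu$ is unavoidable, already for two features.

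In Section 5 we consider discarding several features. One rule can be sound for all groups in a given hierarchy (Theorem 12). In general no rule is sound for all pairs (Theorem 13). For large sets, even averaging over points outside the support leaves an exponential loss (Theorem 14).

---

**Algorithm 1: Aggregate Gibbs-SHAP**

**Input:** data $x^{(1)},\dots,x^{(n)}$; model $f$; samplers $\hat\mu_j(\cdot\mid x_{-j})$; background distribution $\beta$; time $T$; number of runs $m\ge1$.

A *run* from $x$ starts with $y=x$ and $Z=0\in\mathbb R^d$. Whenever it changes coordinate $j$ of $y$, it adds $f(y_{\rm old})-f(y_{\rm new})$ to $Z_j$. It has two phases.

1. Draw $N\sim\mathrm{Poisson}(dT)$. Repeat $N$ times: pick $j\in[d]$ uniformly and redraw $y_j$ from $\hat\mu_j(\cdot\mid y_{-j})$.
2. Draw $b\sim\beta$. For each $j\in[d]$, in uniformly random order, set $y_j=b_j$.

**Output:** for each $k$, the average $\hat\phi^{(k)}$ of $Z$ over $m$ independent runs from $x^{(k)}$, and the aggregates $\hat S_i=\frac1n\sum_k|\hat\phi_i^{(k)}|$.

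---

Phase 2 is the usual permutation estimator of SHAP. For practitioners, the only change is Phase 1, and $T=\log(4/\tau)$ brings the term $4e^{-T}$ down to $\tau$.

### 1.2 Related Work

**Soundness of SHAP:** The closest work is Bhattacharjee et al. (2025). We take from it the question, the view of SHAP as a linear operator, and the idea of off-support cancellation, which also underlies the attacks of Slack et al. (2020). Their Theorem 6 requires SHAP to vanish on the whole support of $\mu^*$. Their quantitative Theorems 11 and 12 bound the error under $\mu^*$.

**Dependent features:** The conflict between interventional and observational SHAP is discussed by Chen et al. (2020), Janzing et al. (2020), and Sundararajan and Najmi (2020). Yeh et al. (2022) and Taufiq et al. (2023) change the value function to limit the influence of off-support points. When a unique generalized Hoeffding decomposition exists (Hooker, 2007; Il Idrissi et al., 2023), splitting its terms evenly gives a rule whose vanishing implies discardability. This needs non-degeneracy assumptions, which we avoid.

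**Laplacians and Shapley values:** Stern and Tettenhorst (2019) obtain the Shapley value by solving a Laplace equation on the graph of coalitions, and extend this to weighted graphs. Lim (2021) represents such solutions by accumulating contributions along a Markov chain. Lemma 16 and Phase 1 transfer these ideas to the data space. For general $\mu$ the corresponding Laplacian cannot be inverted. Our main observation is that soundness does not need its inverse.

**Global importance:** Our measure of error is the population quantity behind LOCO (Lei et al., 2018). Resampling one feature given the others is standard in conditional importance and model-X testing (Strobl et al., 2008; Candès et al., 2018). These methods, like MinShap (Zheng and Raskutti, 2026), do not split individual predictions.

**Impossibility results:** Bilodeau et al. (2024) limit what an attribution at one point reveals about local behavior. Our lower bounds concern attributions on the entire distribution. Theorem 11 hides dependence in a random support, in the spirit of Shah and Peters (2020).

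## 2 Preliminaries

### 2.1 Notation

Let $\mu$ be a Borel probability measure on $\mathbb R^d$, let $X\sim\mu$, and let $F$ be the space of bounded Borel functions $\mathbb R^d\to\mathbb R$. For $R\subseteq[d]$, we write $x_{-R}$ for the coordinates outside $R$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$, the norm $\|\cdot\|_1$ to $L^1(\mu)$, and $\|\cdot\|_\infty$ to the supremum. A function *ignores* Feature $i$ if changing $x_i$ never changes its value, on or off the support.

### 2.2 SHAP and attribution rules

**Definition 1 (SHAP).** With $v_Sf(x)=\mathbb E f(x_S,X_{-S})$, the interventional SHAP operator is
$$\Phi_i=\frac1d\sum_{S\subseteq[d]\setminus\{i\}}\binom{d-1}{|S|}^{-1}\big(v_{S\cup\{i\}}-v_S\big).$$

**Definition 2 (Attribution rule).** A *rule* for $\mu$ is a tuple of linear maps $\Psi_1,\dots,\Psi_d:F\to L^2(\mu)$.

- It is *efficient* if $\sum_i\Psi_if=f-\mathbb Ef(X)$.
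- It has the *dummy property* if $\Psi_if=0$ whenever $f$ ignores Feature $i$.
- A construction of rules is *symmetric* if relabeling the features in $\mu$ and $f$ relabels the attributions.

The *aggregate value* of Feature $i$ is $\|\Psi_if\|_1$.

SHAP has all these properties. They are stated for models rather than for a fixed cooperative game, so Shapley's uniqueness theorem does not exclude other such rules.

**Definition 3 (Cost of discarding).** For $R\subseteq[d]$, let
$$\mathrm{err}_R(\mu,f)=\min_g\ \mathbb E\big(f(X)-g(X_{-R})\big)^2 .$$
We write $\mathrm{err}_i$ when $R=\{i\}$.

The minimizer is a conditional expectation. If $f$ takes values in $[0,1]$, the cost is at most $1/4$.

### 2.3 The Gibbs sampler

Fix regular conditional distributions $\mu_j(\cdot\mid x_{-j})$, and define on $F$
$$E_jf(x)=\int f(z,x_{-j})\,\mu_j(dz\mid x_{-j}),\qquad Q_j=I-E_j,\qquad L=\sum_{j=1}^dQ_j,\qquad P_t=e^{-tL}.$$
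Then $P_t$ is the Markov semigroup that resamples each feature at rate one. It preserves $\mu$, and it contracts $\|\cdot\|_1$ and $\|\cdot\|_\infty$. We call one unit of time a *sweep*.

On $L^2(\mu)$ each $Q_j$ is an orthogonal projection. Hence $L$ is self-adjoint, and
$$\mathrm{err}_i(\mu,f)=\|Q_if\|^2,\qquad 0\preceq Q_i\preceq L\preceq dI .$$
Let $\Pi$ be the spectral projection of $L$ for the interval $(1/2,\infty)$. We call $\Pi h$ the *fast* part of $h$ and $(I-\Pi)h$ its *slow* part. The operator $L^{-1}\Pi$ is well defined and bounded for every $\mu$.

## 3 Sound Aggregate Values for Every Distribution

### 3.1 Neither standard nor scrambled SHAP is sound on the data

**Example 4.** Let $X_1$ be a uniform sign, independent of $X_2=X_3\sim\mathrm{Unif}[0,1]$. For $a,b\in[-1,1]$ put
$$f(x)=\tfrac12+\tfrac12x_1\big(a\,\mathbf 1[x_2=x_3]+b\,\mathbf 1[x_2\ne x_3]\big).$$
Then $\mathrm{err}_1(\mu,f)=a^2/4$, and $\Phi_1f=x_1(2a+b)/6$ on the support.

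For $(a,b)=(\frac12,-1)$ the standard aggregate is zero while the cost is $1/16$. For $(a,b)=(1,0)$ the model is constant $\mu^*$-almost everywhere. The aggregate computed under $\mu^*$ is then zero, while the cost under $\mu$ takes its maximal value $1/4$.

### 3.2 An exactly sound rule always exists

We keep the slow part of SHAP and replace its fast part by a quantity that depends only on the values of $f$ on the data.

**Theorem 5 (Soundness is compatible with the axioms of SHAP).** *Let $\mu$ be any distribution on $\mathbb R^d$. The rule*
$$G_if=L^{-1}\Pi\,Q_if+(I-\Pi)\,\Phi_if$$
*is efficient and symmetric, has the dummy property, and equals SHAP if $\mu$ is a product. For all $f\in F$ and $i\in[d]$,*
$$\frac{\mathrm{err}_i(\mu,f)}{2d^2}\ \le\ \|G_if\|^2\ \le\ 2\,\mathrm{err}_i(\mu,f)+\|\Phi_if\|^2 .$$
*In particular, if the aggregate value $\|G_if\|_1$ is zero, then $f(X)$ is almost surely a function of $X_{-i}$.*

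The upper bound shows that the repair does not inflate scores. A score is large only if the feature is needed or SHAP already reports it.

**Proof.** We use Lemmas 15 and 16 from Section 6. Linearity and symmetry are clear. If $f$ ignores Feature $i$, then $Q_if=\Phi_if=0$. Since $\Pi$ annihilates constants,
$$\sum_iG_if=\Pi f+(I-\Pi)(f-\mathbb Ef)=f-\mathbb Ef .$$
For product $\mu$, Lemma 16 gives $Q_i=L\Phi_i$, so $G_i=\Phi_i$.

Let $u=Q_if$. The two terms of $G_if$ are orthogonal, so
$$\|G_if\|^2=\|L^{-1}\Pi u\|^2+\|(I-\Pi)\Phi_if\|^2 .$$
By Lemma 15, the first term lies between $\|u\|^2/(2d^2)$ and $2\|u\|^2$. ∎

### 3.3 A few Gibbs sweeps suffice, whether or not the sampler mixes

A spectral projection is hard to compute. We therefore replace $I-\Pi$ by $P_T$, which can be simulated.

**Definition 6 (Gibbs-SHAP).** For $T\ge0$, let
$$G_i^Tf=\int_0^TP_tQ_if\,dt+P_T\Phi_if .$$

**Theorem 7 (A small aggregate Gibbs-SHAP value certifies discarding).** *Let $\mu$ be any distribution on $\mathbb R^d$ and let $T\ge2$. The rule $G^T$ is efficient and symmetric, has the dummy property, and equals SHAP if $\mu$ is a product. For every measurable $f:\mathbb R^d\to[0,1]$ and every $i$,*
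$$\mathrm{err}_i(\mu,f)\ \le\ (8d+4T)\,\|G_i^Tf\|_1+4e^{-T}, \tag{1}$$
$$\|G_i^Tf\|_1\ \le\ \sqrt{T\,\mathrm{err}_i(\mu,f)}+\|\Phi_if\|_1 . \tag{2}$$
*Inequality (1) remains true if $\Phi_if$ is replaced in Definition 6 by any function $\psi$ with $\|\psi\|_\infty\le1$.*

**Proof (sketch; full proof in Appendix A.1).** Off-support values of $f$ enter only through $P_T\Phi_if$, whose fast part has norm at most $e^{-T/2}$. At least half of $\|Q_if\|^2$ lies in the fast part of $Q_if$, where it therefore cannot be cancelled. ∎

Both terms of (1) are needed.

- **The factor $d$ has the optimal order.** For uniform $\mu$ on $\{\pm1\}^d$ and $f=(1+\prod_jx_j)/2$, the cost is $1/4$ and the aggregate SHAP value is $1/(2d)$. This applies to every rule that equals SHAP on product distributions.
- **Logarithmically many sweeps are necessary for this rule.** In Example 4 we have $L=Q_1$ on $L^2(\mu)$, so $G_1^Tf=\frac12x_1[(1-e^{-T})a+e^{-T}(2a+b)/3]$. This vanishes for $b=-1$ and $a=1/(3e^T-1)$, while the cost exceeds $e^{-2T}/36$.

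For forests of bounded depth, the dimension can be removed at the price of more sweeps.

**Proposition 8 (A dimension-free bound).** *For every $\mu$, every $T>0$ and every measurable $f:\mathbb R^d\to[0,1]$,*
$$\mathrm{err}_i(\mu,f)\le2\|Lf\|_\infty\,\|G_i^Tf\|_1+\frac1{2T}.$$
*If $f$ is an average of axis-aligned decision trees of depth at most $h$ with values in $[0,1]$, then $\|Lf\|_\infty\le h$.*

The proof is in Appendix A.2.

## 4 Soundness with Finitely Many Samples

### 4.1 Approximate conditional samplers give a certificate

We measure the quality of the samplers in Algorithm 1 by their average total variation error,
$$\eta=\sum_j\eta_j,\qquad \eta_j=\mathbb E\ \mathrm{TV}\big(\hat\mu_j(\cdot\mid X_{-j}),\,\mu_j(\cdot\mid X_{-j})\big).$$

**Theorem 9 (Algorithm 1 is sound).** *Fix $\mu$, a measurable $f:\mathbb R^d\to[0,1]$, the samplers, the background $\beta$, and parameters $T\ge2$ and $m\ge1$. Run Algorithm 1 on $n$ independent draws from $\mu$. With probability at least $1-\delta$, for all $i$,*
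$$\mathrm{err}_i(\mu,f)\le(8d+4T)\left(\hat S_i+(T+2)\sqrt{\frac{2\log(d/\delta)}n}+2T(T+2)\,\eta\right)+4e^{-T}.$$

The proof is in Appendix B.1. One run serves all features and uses $d(T+1)+1$ evaluations of $f$ in expectation. Whatever the samplers are, each run gives zero to ignored features and satisfies $\sum_jZ_j=f(x)-f(b)$.

### 4.2 Samples alone do not give a sound rule

Scrambling columns requires nothing but data. One may hope for an equally assumption-free repair under $\mu$. We now rule this out.

**Definition 10 (Sample-based method).** An *$n$-sample method with bound $B$* assigns to each dataset $D\in([0,1]^2)^n$ linear operators $\Psi_1^D,\Psi_2^D$ on the bounded Borel functions on $[0,1]^2$. We require that:

- the dummy property holds pointwise;
- $f-\Psi_1^Df-\Psi_2^Df$ is a constant function;
- $\|\Psi_i^Df\|_\infty\le B\|f\|_\infty$, and $\Psi_i^Df(x)$ is measurable in $(D,x)$.

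Its attribution under $\mu$ is $\Psi_i^\mu f=\mathbb E_{D\sim\mu^n}\Psi_i^Df$.

SHAP with background $\mu$ is such a method with $n=1$, and SHAP with background $\mu^*$ is one with $n=2$. So is Gibbs-SHAP with samplers and background learned from $n$ points.

**Theorem 11 (No sample size makes a method sound for all distributions).** *For every $n$-sample method with bound $B$, there are a finitely supported $\mu$, a feature $i$ and a model $f:[0,1]^2\to[0,1]$ with*
$$\Psi_i^\mu f=0\ \text{ on the support of }\mu,\qquad \mathrm{err}_i(\mu,f)\ge\frac1{108(1+B)^2}.$$

**Proof (sketch; full proof in Appendix B.2).** Under the uniform distribution, efficiency leaves some feature with at most half of an interaction. A large random support looks uniform to the method. If that feature identifies each support point, subtracting a main effect removes its attribution but leaves the other half of the interaction. ∎

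## 5 Discarding Several Features

### 5.1 Sequential removal and nested groups are sound

Features can always be removed one after another. After each removal, replace $f$ by its conditional expectation given the remaining features, replace $\mu$ by their marginal, and recompute Gibbs-SHAP. Successive residuals are orthogonal, so the costs add. If the features in $R$ had aggregate values $\epsilon_1,\dots,\epsilon_{|R|}$ when they were removed, Theorem 7 gives
$$\mathrm{err}_R(\mu,f)\le(8d+4T)\sum_t\epsilon_t+4|R|e^{-T}.$$

Some sets can be certified without recomputation. A *hierarchy* is a family $\mathcal H$ of nonempty subsets of $[d]$ that contains $[d]$ and all singletons, and in which any two sets are nested or disjoint. The *children* of $R\in\mathcal H$ are its maximal proper subsets in $\mathcal H$. Let $m_R$ be their number.

**Theorem 12 (One rule is sound for a whole hierarchy).** *For every $\mu$ and every hierarchy $\mathcal H$, there is an efficient rule $\Psi$ with the dummy property such that, for all $f\in F$ and $A\in\mathcal H$,*
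$$\mathrm{err}_A(\mu,f)\le\Bigg(\prod_{R\in\mathcal H,\ R\supsetneq A}2m_R^2\Bigg)\Big\|\sum_{i\in A}\Psi_if\Big\|^2 .$$

For a complete binary hierarchy the factor is at most $d^3$. The proof, in Appendix C.1, iterates the construction of Theorem 5.

### 5.2 Overlapping groups cannot be certified simultaneously

The next two results do not assume efficiency or symmetry, and they allow the rule to know $\mu$ exactly.

**Theorem 13 (No rule is sound for all pairs).** *There is a finitely supported $\mu$ with $d=578$ such that the following holds. For every rule $\Psi$ with the dummy property, there are features $i\ne j$ and a model $f$ with*
$$\Psi_if=\Psi_jf=0\ \text{ on the support},\qquad \mathrm{err}_{\{i,j\}}(\mu,f)=\mathrm{Var}\,f(X)=1,\qquad \|f\|_{L^2(\mu^*)}\le9 .$$

The remaining features thus explain none of the variance of $f$, although $f$ has moderate size off the support.

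**Proof (sketch; full proof in Appendix C.2).** The features are the vertices of a graph, and each edge carries a bit known only to its two endpoints. The attribution of a vertex has too few dimensions to monitor all of its edges. ∎

For large sets, averaging over points outside the support does not help either.

**Theorem 14 (Every aggregation distribution loses an exponential factor).** *For every $d\ge40$ there is a distribution $\mu$ on $\{0,1\}^d$ such that the following holds. Let $\Psi_1,\dots,\Psi_d$ be linear operators on the functions on $\{0,1\}^d$ that have the dummy property pointwise and satisfy $\|\Psi_if\|_\infty\le B\|f\|_\infty$. Let $\nu$ be any distribution on $\{0,1\}^d$. Then there are a set $R$ and a model $f:\{0,1\}^d\to\{0,1\}$ with*
$$\mathrm{err}_R(\mu,f)=\tfrac14,\qquad \sum_{i\in R}\mathbb E_{x\sim\nu}|\Psi_if(x)|\le Bd\,2^{-d/20}.$$

The proof is in Appendix C.3.

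## 6 Technical Toolbox: Slow and Fast Functions

A Gibbs sampler may have many slow functions, such as indicators of clusters that it never leaves. But a slow function changes little when any one feature is resampled, whereas the residual $Q_if$ is averaged to zero by a single resampling of Feature $i$. A residual therefore cannot be mostly slow.

**Lemma 15 (Residuals cannot be mostly slow).** *On a Hilbert space, let $Q$ be an orthogonal projection and $M$ a self-adjoint operator with $Q\preceq M\preceq mI$. Let $u=Qu$. For every bounded Borel function $a:[0,m]\to\mathbb R$,*
$$\|a(M)u\|^2\le\Big(\sup_\lambda\lambda\,a(\lambda)^2\Big)\|u\|^2 . \tag{3}$$
*In particular, if $\Pi$ is the spectral projection of $M$ for $(1/2,\infty)$, then*
$$\|\Pi u\|^2\ge\tfrac12\|u\|^2,\qquad \frac{\|u\|^2}{2m^2}\le\|M^{-1}\Pi u\|^2\le2\|u\|^2 .$$

**Proof.** For every $h$,
$$\|Qa(M)h\|^2\le\langle a(M)h,Ma(M)h\rangle\le\sup_\lambda\lambda a(\lambda)^2\,\|h\|^2 .$$
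The operator $a(M)Q$ is the adjoint of $Qa(M)$ and has the same norm, which proves (3).

Taking $a=\mathbf 1_{[0,1/2]}$ gives $\|(I-\Pi)u\|^2\le\|u\|^2/2$, and hence the first claim. The lower bound in the second claim follows from $\|\Pi u\|\le m\|M^{-1}\Pi u\|$. The upper bound is (3) with $a(\lambda)=\lambda^{-1}\mathbf 1[\lambda>1/2]$. ∎

The second tool is the product-space form of an identity of Stern and Tettenhorst (2019, Proposition 3.9).

**Lemma 16 (SHAP solves a Laplace equation).** *If $\mu$ is a product, then $L\Phi_i=Q_i$.*

**Proof.** Take the marginals as conditional distributions. The $E_j$ are then commuting idempotents, and $v_S=\prod_{j\notin S}E_j$. The Shapley weight of $S$ equals $\int_0^1s^{|S|}(1-s)^{d-1-|S|}ds$, so
$$\Phi_i=Q_i\int_0^1\prod_{j\ne i}(E_j+sQ_j)\,ds=\sum_{A\ni i}\frac{H_A}{|A|},\qquad H_A=\prod_{j\in A}Q_j\prod_{j\notin A}E_j .$$
Finally, $LH_A=|A|H_A$ and $\sum_{A\ni i}H_A=Q_i$. ∎

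## 7 Discussion

One explanation can serve both purposes for which SHAP is used, on every data distribution. It can split each prediction according to the usual axioms, and its average over the data can certify that a feature is dispensable. Some knowledge of $\mu$ beyond samples is necessary for this. So is some restriction on the sets of features that are discarded at once.

If only feature selection is wanted, a conditional sampler can estimate $\mathrm{err}_i$ directly. The purpose of Gibbs-SHAP is to make the explanations themselves safe to aggregate. We have not evaluated it empirically, and we do not claim that it preserves properties of SHAP beyond those stated. It remains open whether an efficiently computable rule can satisfy (1) with no additive term.

## Appendix A. Proofs from Section 3

### A.1 Proof of Theorem 7

*Axioms.* Linearity, symmetry and the dummy property hold as in Theorem 5. Since $\int_0^TP_tL\,dt=I-P_T$,
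$$\sum_iG_i^Tf=(I-P_T)f+P_T(f-\mathbb Ef)=f-\mathbb Ef .$$
For product $\mu$, Lemma 16 gives $G_i^T=(I-P_T)\Phi_i+P_T\Phi_i=\Phi_i$.

*Inequality (1).* Let $\|\psi\|_\infty\le1$, which includes the case $\psi=\Phi_if$. Put
$$u=Q_if,\qquad \phi=\int_0^TP_tu\,dt+P_T\psi,\qquad \epsilon=\|\phi\|_1 .$$
Then
$$L\phi=(I-P_T)u+LP_T\psi . \tag{4}$$
Since $|u|\le1$ and $Q_iu=u$, we have $\|Lu\|_\infty\le2d-1$. Also $\|\phi\|_\infty\le T+1$, so $\|\phi\|^2\le(T+1)\epsilon$.

Write $u_+=\Pi u$, $u_-=u-u_+$ and $y=\|u_+\|$. Lemma 15 gives $\|u_-\|\le y$ and $\|u\|^2\le2y^2$. We estimate $\langle Lu_+,\phi\rangle$ from both sides.

For $T\ge2$ and $\lambda\ge1/2$ we have $1-e^{-T\lambda}\ge1-e^{-1}\ge5/8$ and $\lambda e^{-T\lambda}\le\frac12e^{-T/2}$. By (4),
$$\langle Lu_+,\phi\rangle=\langle u_+,(I-P_T)u_+\rangle+\langle LP_Tu_+,\psi\rangle\ge\tfrac58y^2-\tfrac12e^{-T/2}y .$$
On the other hand, $\|Lu_-\|\le\frac12\|u_-\|\le\frac12y$, so
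$$\langle Lu_+,\phi\rangle=\langle Lu,\phi\rangle-\langle Lu_-,\phi\rangle\le(2d-1)\epsilon+\tfrac12y\sqrt{(T+1)\epsilon}.$$
With $z=\sqrt{(T+1)\epsilon}+e^{-T/2}$, the two estimates give
$$\tfrac58y^2\le(2d-1)\epsilon+\tfrac12yz\le(2d-1)\epsilon+\tfrac18y^2+\tfrac12z^2 .$$
Since $\frac12z^2\le(T+1)\epsilon+e^{-T}$, we obtain $\frac12y^2\le(2d+T)\epsilon+e^{-T}$. Now (1) follows from $\mathrm{err}_i(\mu,f)=\|u\|^2\le2y^2$.

*Inequality (2).* We have $\int_0^TP_t\,dt=a(L)$ with $a(\lambda)=(1-e^{-T\lambda})/\lambda$ and $a(0)=T$. Moreover $\lambda a(\lambda)^2\le T$. By (3), $\|a(L)u\|_1\le\|a(L)u\|\le\sqrt T\|u\|$. Finally, $\|P_T\Phi_if\|_1\le\|\Phi_if\|_1$. ∎

### A.2 Proof of Proposition 8

Keep the notation above, with $\psi=\Phi_if$. Put $f_0=f-\frac12$, so that $\|f_0\|\le\frac12$ and $\langle f_0,u\rangle=\|u\|^2$. Pairing (4) with $f_0$ gives
$$\|u\|^2=\langle Lf,\phi\rangle+\langle f_0,P_Tu\rangle-\langle LP_Tf_0,\psi\rangle .$$
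The first term is at most $\|Lf\|_\infty\epsilon$. By (3), $\|P_Tu\|\le\|u\|/\sqrt{2eT}$, so the second term is at most $\frac12\|u\|^2+\frac1{16eT}$. The third is at most $\frac1{2eT}$ in absolute value, because $\lambda e^{-T\lambda}\le1/(eT)$. Hence
$$\|u\|^2\le2\|Lf\|_\infty\epsilon+\frac9{8eT},$$
and $9/(8e)<1/2$.

For a single tree, $Q_jf(x)=0$ unless Feature $j$ is tested on the path of $x$, and $|Q_jf(x)|\le1$ always. Thus $|Lf|\le h$. This bound is preserved by averaging. ∎

## Appendix B. Proofs from Section 4

### B.1 Proof of Theorem 9

*Exact samplers.* Let $K=I-L/d$ be the transition operator of one step of Phase 1. The expected credit to Feature $i$ in that phase is
$$\frac1d\sum_{k\ge0}\Pr(N>k)\,K^kQ_if=\int_0^TP_tQ_if\,dt .$$
Here we used that $P_t$ is the Poisson mixture of the powers of $K$ with mean $td$. Phase 1 ends at a point with law $P_T(x,\cdot)$. From a point $y$, the expected credit in Phase 2 is the SHAP value $\psi(y)$ with background $\beta$, and $|\psi|\le1$. Therefore (1) applies to the function $\phi(x)=\mathbb E[Z_i\mid x]$.

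*Approximate samplers.* Let $\hat Z$ be the output of a run that uses the samplers $\hat\mu_j$. Couple it with an exact run by using the same start $X\sim\mu$, the same sequence of coordinates and the same randomness in Phase 2. Couple each update maximally while the runs agree.

The numbers $N_j$ of updates of Feature $j$ in Phase 1 are independent $\mathrm{Poisson}(T)$ variables. Given the sequence of coordinates, the exact run has law $\mu$ at every step of Phase 1. So the runs separate with conditional probability at most $\sum_jN_j\eta_j$. Since $|Z_i|,|\hat Z_i|\le N_i+1$,
$$\mathbb E|Z_i-\hat Z_i|\le2\sum_j\eta_j\,\mathbb E[(N_i+1)N_j]\le2T(T+2)\eta .$$

*Concentration.* The variables $Y_k=|\hat\phi_i^{(k)}|$ are i.i.d. By Jensen's inequality,
$$\mathbb EY_k\ge\|\phi\|_1-2T(T+2)\eta,\qquad \mathbb EY_k^2\le\mathbb E(N_i+1)^2\le(T+2)^2 .$$
Using $e^{-s}\le1-s+s^2/2$ for $s\ge0$ in the Chernoff bound gives
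$$\Pr\big(\hat S_i\le\mathbb EY_1-t\big)\le\exp\Big(-\frac{nt^2}{2(T+2)^2}\Big).$$
Take a union bound over $i$ and substitute into (1). ∎

### B.2 Proof of Theorem 11

*Step 1: one feature receives at most half of an interaction.* Let $U$ be uniform on $[0,1]^2$. A subscript $U$ refers to $L^2(U)$. Let $r_k(t)=(-1)^{\lfloor2^kt\rfloor}$, and let $H$ be the span of the orthonormal functions $r_k(x_1)r_k(x_2)$ for $k=1,2,3$. Every $h\in H$ integrates to zero in each variable and satisfies $\|h\|_\infty\le\sqrt3\|h\|_U$. Therefore
$$\langle h,\Psi_1^Uh\rangle_U+\langle h,\Psi_2^Uh\rangle_U=\|h\|_U^2 .$$

The first of these quadratic forms has two eigenvalues that are both at most $1/2$ or both at least $1/2$. After exchanging the features if necessary, there is thus a plane $H'\subset H$ on which $\langle h,\Psi_1^Uh\rangle_U\le\frac12\|h\|_U^2$.

For $h\in H'$ put $w_h=h-\Psi_1^Uh$. Every function $g$ of $x_2$ satisfies $\langle w_h-g,h\rangle_U\ge\frac12\|h\|_U^2$. By Cauchy–Schwarz,
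$$\mathrm{err}_1(U,w_h)\ge\tfrac14\|h\|_U^2 .$$

*Step 2: a random support.* Draw $a_k,b_k,y_k$ for $k\le M$ independently and uniformly from $[0,1]$. Almost surely they are distinct. Let $\mu_M$ be uniform on the $2M$ points $(a_k,y_k)$ and $(b_k,y_k)$. By the law of large numbers,
$$\mathrm{err}_1(\mu_M,w_h)=\frac1{4M}\sum_k\big(w_h(a_k,y_k)-w_h(b_k,y_k)\big)^2\ \longrightarrow\ \tfrac12\mathrm{err}_1(U,w_h)\ge\tfrac18\|h\|_U^2 .$$

Next put $\Delta(D,x)=\Psi_1^Dh(x)-\Psi_1^Uh(x)$. Then
$$\mathbb E\,\|\Psi_1^{\mu_M}h-\Psi_1^Uh\|_{L^2(\mu_M)}^2=\mathbb E[\Delta(D,X)\Delta(D',X)],$$
where $X,D,D'$ consist of $2n+1$ conditionally independent draws from $\mu_M$. With probability tending to one, these draws use distinct indices $k$. Conditionally on that event, and averaged over $\mu_M$, they are i.i.d. from $U$, so the product has mean zero. Since $\Delta$ is bounded, the right-hand side tends to zero.

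The seminorm $\sqrt{\mathrm{err}_1(\mu_M,\cdot)}$ is dominated by the norm of $L^2(\mu_M)$. Hence the quadratic form
$$q_M(h)=\mathrm{err}_1(\mu_M,\,h-\Psi_1^{\mu_M}h)$$
converges in probability to $\frac12\mathrm{err}_1(U,w_h)$ for each $h\in H'$. By polarization, its $2\times2$ matrix converges in probability too. Fix a realization $\mu=\mu_M$, with all drawn numbers distinct, such that $q_M(h)\ge\frac19\|h\|_U^2$ on $H'$.

*Step 3: cancelling the attribution.* Distinct support points have distinct first coordinates. Define $g_h(x_1)=\Psi_1^\mu h(p)$ if $x_1$ is the first coordinate of a support point $p$, and $g_h(x_1)=0$ otherwise. This function ignores Feature 2. So $\Psi_1^\mu g_h=g_h-c(h)$ for a constant $c(h)$ that is linear in $h$.

Since $H'$ is a plane, we can choose $h\in H'$ with $\|h\|_U=1$ and $c(h)=0$. Put $f_0=h-g_h$. On the support, $\Psi_1^\mu f_0=0$ and $f_0=h-\Psi_1^\mu h$, so $\mathrm{err}_1(\mu,f_0)\ge1/9$. Also $\|f_0\|_\infty\le\sqrt3(1+B)$. Constants receive no attribution, so
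$$f=\frac12+\frac{f_0}{2\sqrt3(1+B)}$$
has all the stated properties. ∎

## Appendix C. Proofs from Section 5

### C.1 Proof of Theorem 12

For $R\in\mathcal H$, let $Q_Rf=f-\mathbb E[f\mid X_{-R}]$, so that $\mathrm{err}_R(\mu,f)=\|Q_Rf\|^2$. For a non-singleton $R$, let $L_R$ be the sum of $Q_C$ over the children $C$ of $R$. Let $\Pi_R$ be its spectral projection for $(1/2,\infty)$. The ranges of these $Q_C$, and hence that of $\Pi_R$, lie in the range of $Q_R$.

For $i\in R$, let $\Phi_i^Rf(x)$ be the Shapley value of $i$ in the game $S\mapsto v_{S\cup([d]\setminus R)}f(x)$ with player set $R$. These operators have the dummy property. They sum to $I-v_{[d]\setminus R}$, so $Q_R\sum_{i\in R}\Phi_i^R=Q_R$.

Set $G_i^{\{i\}}=Q_i$. If $C$ is the child of $R$ that contains $i$, set
$$G_i^R=L_R^{-1}\Pi_R\,G_i^C+(I-\Pi_R)\,Q_R\Phi_i^R .$$
By induction, $G_i^R$ has the dummy property and maps into the range of $Q_R$, and
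$$\sum_{i\in R}G_i^R=L_R^{-1}\Pi_RL_R+(I-\Pi_R)Q_R=Q_R .$$
Thus $\Psi_i=G_i^{[d]}$ is an efficient rule.

Fix $A\in\mathcal H$. For $R\supseteq A$ in $\mathcal H$, put $u_R=\sum_{i\in A}G_i^Rf$. Then $u_A=Q_Af$. If $C\supseteq A$ is a child of $R$, then $u_C=Q_Cu_C$ and $\Pi_Ru_R=L_R^{-1}\Pi_Ru_C$. Lemma 15, applied to $Q_C\preceq L_R\preceq m_RI$, gives $\|u_C\|^2\le2m_R^2\|u_R\|^2$. Multiply these inequalities along the path from $A$ to $[d]$. ∎

### C.2 Proof of Theorem 13

*The distribution.* Take the incidence graph of the points and the non-vertical lines of $\mathbb F_{17}^2$. It has $d=578$ vertices, is $17$-regular, and has no cycles of length 3 or 4. Let $\mathcal E$ be its edge set, and let $z$ be uniform on $\{\pm1\}^{\mathcal E}$. Feature $i$ is the list $(z_e)_{e\ni i}$, encoded as a real number. We identify $L^2(\mu)$ with the functions of $z$. Its dimension is $N=2^{|\mathcal E|}$.

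For an edge $e=\{i,j\}$, let $V_e$ be the space of functions that are odd in $z_e$. It has dimension $N/2$. The features outside $e$ do not involve $z_e$. So every $g\in V_e$ has mean zero and satisfies $\mathrm{err}_e(\mu,g)=\|g\|^2$.

*Extensions off the support.* Let $I_e$ be the set of vertices outside $e$ that are adjacent to an endpoint of $e$. No edge has both endpoints in $I_e$, since it would close a cycle of length 3 or 4. Every bit of $z$ can therefore be read from a fixed feature outside $I_e$.

Reading the bits in this way extends each $g\in V_e$ to a model $\Lambda_eg$ that agrees with $g$ on the support and ignores all features in $I_e$. (Real numbers that encode no list are read as a fixed list.) The map $\Lambda_e$ is linear. Under $\mu^*$ the bits that are read are independent and uniform, so $\|\Lambda_eg\|_{L^2(\mu^*)}=\|g\|$.

*Counting dimensions.* For each vertex $i$, consider in the external orthogonal sum $\bigoplus_{e\ni i}V_e$ the subspace
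$$K_i=\Big\{(g_e)_{e\ni i}:\ \sum_eg_e=0\ \text{ and }\ \Psi_i\sum_e\Lambda_eg_e=0\ \text{ in }L^2(\mu)\Big\}.$$
It has codimension at most $2N$. Let $J_i$ be the orthogonal projection onto $K_i^\perp$, and let $J_{i,e}$ be its diagonal block on $V_e$. These blocks are positive semidefinite, and their traces, summed over all $i$ and $e\ni i$, are at most $2Nd$. There are $17d/2$ edges, so some edge $e=\{i,j\}$ satisfies
$$\operatorname{tr}J_{i,e}+\operatorname{tr}J_{j,e}\le4N/17<N/4 .$$
Together, these two blocks have fewer than $N/2$ eigenvalues above $1/2$. Choose a unit vector $g\in V_e$ orthogonal to all the corresponding eigenvectors.

By this choice there is $g'\in V_e$ with $(I-J_{i,e})g'=g$ and $\|g'\|\le2$. Regard $g'$ as an element of the direct sum and put $k=(I-J_i)g'$. Then $k\in K_i$, $k_e=g$, and $\|k\|^2=\langle g',g\rangle\le2$. In the same way we find $l\in K_j$ with $l_e=g$ and $\|l\|^2\le2$.

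*The model.* Define
$$f=\Lambda_eg+\sum_{e'\ni i,\ e'\ne e}\Lambda_{e'}k_{e'}+\sum_{e'\ni j,\ e'\ne e}\Lambda_{e'}l_{e'} .$$
The first two terms together are annihilated by $\Psi_i$, because $k\in K_i$. The third ignores Feature $i$, because $i\in I_{e'}$ for each of its edges. So $\Psi_if=0$, and symmetrically $\Psi_jf=0$.

On the support, each of the two sums equals $-g$, so $f=-g$. This gives $\mathrm{err}_{\{i,j\}}(\mu,f)=\mathrm{Var}\,f(X)=1$. Each sum has 16 terms whose squared norms add up to at most 1. Hence $\|f\|_{L^2(\mu^*)}\le1+4+4=9$. ∎

### C.3 Proof of Theorem 14

*The distribution.* Let $r=\lfloor d/20\rfloor$ and $\ell=\lceil d/2\rceil-1$. Following the Gilbert–Varshamov construction, choose $d$ columns in $\mathbb F_2^\ell$ one at a time, each different from all sums of at most $2r$ earlier columns. This is possible because the entropy bound gives
$$\sum_{k\le2r}\binom dk\le2^{0.47d}<2^\ell .$$
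The kernel $C\subset\mathbb F_2^d$ of the resulting matrix has minimum distance at least $2r+2$. Let $\mu$ be uniform on $C$.

*The models.* Every set $R$ with $|R|\ge d/2$ has more than $\ell$ elements. It therefore contains the support of a nonzero codeword $c^R$. Fix $j$ with $c_j^R=1$. Set $f_R(x)=c_j$ if $x=c+e$ with $c\in C$, with $e$ of weight at most $r$, and with $\mathrm{supp}(e)\subseteq R$. Set $f_R(x)=0$ otherwise. The minimum distance makes this well defined.

On $C$ we have $f_R(x)=x_j$. Adding $c^R$ preserves $\mu$ and $x_{-R}$, and it flips $x_j$. Thus $\mathrm{err}_R(\mu,f_R)=1/4$.

*The aggregates.* Write $\Psi_if(x)=\sum_yK_i(x,y)f(y)$, so that $\sum_y|K_i(x,y)|\le B$. Let $\{y,y'\}$ be an edge of the cube in direction $i$. Its indicator function ignores Feature $i$, so $K_i(x,y)=-K_i(x,y')$. Give this edge the weight $\mathbb E_{x\sim\nu}|K_i(x,y)|$. The total weight of all edges is at most $Bd/2$.

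Say that $R$ *cuts* an edge if the direction of the edge lies in $R$ and $f_R$ differs at its endpoints. Then $\sum_{i\in R}\mathbb E_\nu|\Psi_if_R|$ is at most the weight of the edges cut by $R$.

A cut edge has the form $\{c+e,c+e'\}$, where $c\in C$, the vectors $e$ and $e'$ have weights $r$ and $r+1$, and $\mathrm{supp}(e')\subseteq R$. At most one codeword is within distance $r$ of an endpoint of a given edge. So the edge determines $e'$, independently of $R$.

Draw $R$ uniformly from the sets of size at least $d/2$, which form at least half of all sets. Each edge is then cut with probability at most $2\cdot2^{-(r+1)}$. The expected weight of the cut edges is at most $Bd\,2^{-(r+1)}\le Bd\,2^{-d/20}$, and some $R$ does at least as well as the expectation. ∎
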